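# A Constant Factor More Monitoring Makes Near-Optimal Decentralized Stopping Tractable for Any Fixed Number of Independent Agents

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents that run separate anytime algorithms must decide when to check their own progress, when to communicate, and when to stop. Carlin and Zilberstein showed that making these decisions optimally is NP-hard even for two agents. We show that a bounded amount of extra monitoring removes this obstacle. Consider a fixed number $n$ of agents with independent Markov performance profiles and an arbitrary utility table with entries in $[0,1]$. When local monitoring is free, we compute a randomized policy that communicates at most $(2n-1)(m+1)$ times in expectation, and whose expected utility is at most $\varepsilon$ below that of any policy that communicates at most $m$ times in expectation. The running time is polynomial in the input size and $1/\varepsilon$. The linear dependence on $n$ is necessary: for $n\ge4$, any factor below $n/2-1+1/(2n)$ is NP-hard to achieve. When local monitoring is also limited, we obtain factors $O(n)$ for global and $O(n^2)$ for local monitoring. The algorithm extends to planning problems in which agents choose among a given list of plans whenever they communicate.

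**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]

**General Terms:** Algorithms, Theory

**Keywords:** meta-level control, Dec-MDP, communication, resource augmentation

## 1. INTRODUCTION

An anytime algorithm leaves its user with the decision of when to interrupt it [5]. Optimal metareasoning treats this as a decision problem in its own right, in which checking on the computation has a price [13]. For one agent, dynamic programming finds the best monitoring policy in polynomial time [7].

Carlin and Zilberstein posed the problem for a team [4]. Each agent works on its own component. It may pay to inspect its own progress (local monitoring) or to make everyone's progress public (global monitoring), and any agent may stop the whole team. They proved NP-hardness, showed that treating the other agents as part of the environment can give poor policies, and proposed methods based on bilinear programming and the value of information. This leaves a basic question open. Can a team's monitoring be planned efficiently, with a guarantee against the best decentralized policy?

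Our answer compares policies of essentially equal utility by how much they monitor. Let $u(\pi)$ be the expected utility of a policy $\pi$, and let $\ell(\pi)$ and $g(\pi)$ be its expected numbers of local and global monitoring actions, priced at $C_L$ and $C_G$. For a fixed number $n$ of agents with independent profiles and a utility table with entries in $[0,1]$, we compute in time polynomial in the input size and $1/\varepsilon$ a policy whose net value is at least

$$\max_\pi\ \big[u(\pi)-15n^2C_L\,\ell(\pi)-7nC_G\,(g(\pi)+1)\big]-\varepsilon .$$

No approximation factor multiplies the utility. The factors on the costs do not depend on the horizon, the number of quality levels or the utility function, and no monotonicity or submodularity is assumed.

If $C_L=0$, which is the setting in which [4] studies communication, then $7n$ improves to $2n-1$. For example, two agents can come within $\varepsilon$ of the best utility attainable with $m$ expected exchanges by using $3m+3$. We also show that the factor must grow linearly with $n$ unless P = NP.

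## 2. DECENTRALIZED MONITORING

We use the model of [4], with the utility normalized.

*Definition 1.* A *decentralized monitoring problem* (DMP) consists of:

- agents $1,\dots,n$, where $n\ge2$, and time steps $0,\dots,T$, where $T\ge1$;
- independent Markov chains $(q_i^t)_t$ on finite sets $Q_i$ of quality levels, with given transition probabilities and a known initial vector $q^0\in Q=\prod_iQ_i$;
- a utility function $U:Q\times\{0,\dots,T\}\to[0,1]$, given as a table;
- monitoring costs $C_L,C_G\ge0$.

All numbers are rational. Each time step has three phases.

1. Each agent may *look*, paying $C_L$ to learn $q_i^t$.
2. Each agent may *call*. If any does, the team *meets*: it pays $C_G$ once, and everyone learns $q^t$.
3. Each agent may *stop*. If any does, the process ends with utility $U(q^t,t)$. Stopping is compulsory at time $T$.

Thus a look is a local monitoring action and a meeting is a global one. As in [4, Section 4], an agent may use its current local quality in deciding whether to call.

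A *policy* specifies each agent's actions as a function of everything it has observed. It may use private or shared coins, which are independent of the qualities. Its net value is

$$\mathrm{val}(\pi)=u(\pi)-C_L\ell(\pi)-C_Gg(\pi).$$

## 3. COMPLEXITY OF MONITORING ON A BUDGET

We first determine how much extra communication an efficient planner needs.

THEOREM 1. *Fix $n\ge4$ and $1\le K<n/2-1+1/(2n)$. Given a DMP with $n$ agents and $C_L=0$, numbers $u^\ast$ and $m$, and $1/\varepsilon$ in unary, it is NP-hard to distinguish the following cases.*

*(a) Some policy has $g(\pi)\le m$ and $u(\pi)\ge u^\ast$.*

*(b) Every policy with $g(\pi)\le K(m+1)$ has $u(\pi)<u^\ast-\varepsilon$.*

PROOF. Choose $K'$ with $K<K'<n/2-1+1/(2n)$. Sachdeva and Saket proved the following problem NP-hard [14, Theorem 1.4 and Section 4]. The input is a number $k$ and an $n$-uniform $n$-partite hypergraph with given parts and vertex weights $\omega_v$. One must decide whether some vertex cover has weight at most $k$, or every cover has weight at least $K'k$. After scaling, their weights are positive integers of polynomial size, and $k\ge1$. Let $\Omega$ be the total weight.

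Choose a constant $\gamma\le1/2$, with $1/\gamma$ an integer, such that $(1-3\gamma)K'>(1+\gamma)K$. Put

$$p=\gamma^2/\Omega^2,\qquad T=1+\frac1{\gamma p},\qquad m=k/\gamma,\qquad \varepsilon=\gamma p^n/4 .$$

The qualities of agent $i$ are the vertices of part $i$ and an initial level called *idle*. At every step the quality is drawn afresh: it is $v$ with probability $p\omega_v$, and idle otherwise. Idle has probability at least $1/2$. For $t<T$, the utility is 1 if $q^t$ is an edge and 0 otherwise. At time $T$ it is $1/2$.

An edge occurs before time $T$ with probability at most $(T-1)(p\Omega)^2=\gamma$. A fully informed controller therefore has a continuation value in $[1/2,3/4]$ at all times before $T$, and it stops at the first edge. Let $u^\ast$ be its expected utility. A *mistake* is a step before $T$ at which the team stops at a non-edge or continues at an edge. Each mistake loses at least $1/4$ against this controller's value function. So $u^\ast-u(\pi)$ is at least one quarter of the expected number of mistakes.

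Suppose some cover has weight at most $k$. Let each agent call when its quality is in the cover, and let the team stop when a meeting reveals an edge. This policy has utility $u^\ast$ and $g\le(T-1)pk=m$.

Now suppose every cover has weight at least $K'k$, and let $u(\pi)\ge u^\ast-\varepsilon$. Condition on the coins and the history before a step $t\in\{1,\dots,T-1\}$ that the process reaches. Each agent then calls on a fixed set of its qualities. Say that the step is *covered* if the union of these sets contains an idle level or a vertex cover. A covered step produces a meeting with probability at least $pK'k$, since $pK'k\le p\Omega\le1/2$.

In an uncovered step, some edge $x$ produces no call. If nobody stops at $x$, that is a mistake. If agent $i$ stops at $x$, it also stops when it has quality $x_i$ and all other agents are idle, which is again a mistake. Either way the step contains a mistake with probability at least $p^n$. Hence the expected number of uncovered steps is at most $4\varepsilon/p^n=\gamma$.

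With probability at least $1-\gamma-4\varepsilon\ge1-2\gamma$ there is no edge and no mistake, so every step is reached. The expected number of covered steps is therefore at least $(1-3\gamma)(T-1)$, and

$$g(\pi)\ge(1-3\gamma)K'm>(1+\gamma)Km\ge K(m+1).\qquad\square$$

## 4. SOLUTION METHOD WITH LOCAL AND GLOBAL MONITORING

This section proves the main result.

THEOREM 2. *Fix $n\ge2$. Given a DMP with $n$ agents and $\varepsilon\in(0,1]$, a deterministic algorithm computes, in time polynomial in the input size and $1/\varepsilon$, a policy $\hat\pi$ that uses only private coins and satisfies*

$$\mathrm{val}(\hat\pi)\ \ge\ u(\pi)-15n^2C_L\,\ell(\pi)-7nC_G\,(g(\pi)+1)-\varepsilon$$

*for every policy $\pi$. If $C_L=0$, the factor $7n$ can be replaced by $2n-1$.*

The algorithm maintains a table $W$ of values that the team can achieve after a meeting. From each entry it generates trial rules for calling the next meeting, which we call *probes*. The probes either lead to an improvement of the table or certify that it is good enough.

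To see how the certificate arises, compare a probe with an unknown optimal rule. If the probe meets first, the team could simply resume the optimal rule. If the optimal rule meets first, it pays an inflated price, and we must bound what the probe loses by being late. We bound this loss by a sum of $n$ single-agent terms, and generate the probes so that these terms are small on average.

Until the end of Section 4.5 we assume $C_G<1$ and $C_L\le C_G/n$. The remaining cases are easy. Put $\delta=\varepsilon/(8nT)$ and $c=C_G+\delta$, and choose parameters as follows.

| | $\theta$ | $\lambda$ | $\kappa$ | $M$ |
|---|---|---|---|---|
| $C_L=0$ | $0$ | $nc$ | $0$ | $\infty$ |
| $C_L>0$ | $1/2$ | $2nc$ | $(2n+1)C_L$ | $\lfloor C_G/(nC_L)\rfloor$ |

In both cases $(1-\theta)\lambda=nc$. With the convention $0\cdot\infty=0$, let

$$\Gamma=(n-1)c+\lambda+(n-1)\kappa M .$$

### 4.1 Rules and the Benchmark

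*Definition 2.* Let $x\in Q$ and $t_0<T$. A *local rule* $\rho_i$ from $(x,t_0)$ tells agent $i$ whether to look at each time $t_0<t<T$, and whether to call right after each look. It depends only on the agent's own looks and private coins, and it does nothing after calling. A *rule* is a tuple $\rho=(\rho_1,\dots,\rho_n)$ of local rules.

In formulas, $\rho_i$ also denotes the time of the call, with $\rho_i=T$ if there is none, and $\rho=\min_i\rho_i$ denotes the meeting time. We regard each local rule as running on its agent's full trajectory, even after another agent has called. Let $N^\rho_t$ be the total number of looks that the $n$ local rules make in $(t_0,t]$. Expectations for rules from $(x,t_0)$ are taken with the chains started at $q^{t_0}=x$.

Given a deterministic rule and the trajectories up to a time $t$ with $t_0<t<\rho$, the agents' later behavior is a rule from $(q^t,t)$. We call it a *remainder* of $\rho$.

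For a table $W$ indexed by $Q\times\{0,\dots,T\}$, write $W_t=W(q^t,t)$. The *benchmark* table $V$ is defined by $V(x,T)=U(x,T)$ and

$$V(x,t_0)=\max\Big\{U(x,t_0),\ \max_\sigma E\big[V_\sigma-\Gamma-\kappa N^\sigma_\sigma\big]\Big\}.$$

Here $\sigma$ ranges over the *admissible* rules from $(x,t_0)$: the deterministic rules in which no agent looks more than $M$ times. The benchmark is used only in the analysis.

LEMMA 1. *(a) For every policy $\pi$,*

$$V(q^0,0)\ge u(\pi)-\kappa\ell(\pi)-(\Gamma+n\kappa)\min\{T,\ g(\pi)+1+\ell(\pi)/M\}.$$

*(b) Suppose the admissible rule $\sigma$ attains $V(x,t_0)$. Let $\rho$ be any deterministic rule from $(x,t_0)$, and let $\tau=\min(\sigma,\rho)$. Then*

$$V(x,t_0)\le E[V_\tau]-\Gamma\Pr(\sigma\le\rho)-\kappa E[N^\sigma_\tau].$$

PROOF. (a) Fix the coins of $\pi$, and mark time 0. After a marked time $s$ at which the team has not stopped, mark the first later time at which some agent calls, stops, or makes its $M$th look since $s$.

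Condition on the whole history through step $s$. Let $\sigma_i$ follow $\pi$ on the assumption that the other agents stay silent. It calls at the first time before $T$ at which agent $i$ would call, stop, or make its $M$th look, inserting a look at that time if necessary. Then $\sigma$ is admissible, its meeting time is the next marked time, and up to that time it makes at most $n$ more looks than $\pi$.

Apply the definition of $V$ at successive marked times, and use $V\ge U$ at the last one. The number of marked times after 0 is at most $T$, and its expectation, now also over the coins, is at most $g(\pi)+1+\ell(\pi)/M$. This gives (a).

(b) On the event $\rho=t<\sigma$, the remainder of $\sigma$ is admissible from $(q^t,t)$. Its conditional benchmark value is therefore at most $V_t$. $\square$

### 4.2 Modeling the Other Agents

Fix a table $W$ with entries in $[0,1]$. For a rule $\rho$ from $(x,t_0)$, let

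$$F(\rho)=E\big[W_\rho-C_LN^\rho_\rho\big].$$

The rule is *improving* if $F(\rho)>W(x,t_0)+c$.

Now let $\rho$ be deterministic. Let $I$ be the least $i$ with $\rho_i=\rho<T$, and put $I=0$ if $\rho=T$. Write $p_i=\Pr(I=i)$, and define

$$Y_t=W_t-C_LN^\rho_t,\qquad b=E[W_\rho]-W(x,t_0)-cp_0,$$

$$\Delta_i^t=\mathbf 1\{t\le\rho\}\big(Y_t-Y_\rho-\lambda\mathbf 1\{I=i\}\big).$$

Thus $\Delta_i^t$ is the gain from meeting at time $t$ instead of waiting for $\rho$, less a charge of $\lambda$ if agent $i$ is the eventual caller. Note that $\Delta_i^T=0$ and

$$|\Delta_i^t|\le H:=1+nTC_L+\lambda .$$

The next lemma separates the agents. Each summand on its right side involves only one component of $\sigma$.

LEMMA 2. *Suppose no remainder of $\rho$ is improving. Let $\sigma$ be a deterministic rule from $(x,t_0)$, and let $\tau=\min(\sigma,\rho)$. Then*

$$E[W_\tau]\le W(x,t_0)+b+\sum_iE[\Delta_i^{\sigma_i}]+\big((n-1)c+\lambda\big)\Pr(\sigma\le\rho).$$

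PROOF. At most one agent is charged $\lambda$, and only if $\sigma\le\rho$ and $I\ne0$. Also, $I=0$ implies $\sigma\le\rho$. Hence

$$\sum_i\Delta_i^{\sigma_i}\ \ge\ \sum_i\mathbf 1\{\sigma_i<\rho\}(Y_{\sigma_i}-Y_\rho)-\lambda\big(\mathbf 1\{\sigma\le\rho\}-\mathbf 1\{I=0\}\big).$$

In the sum on the right, the term of the least $i$ with $\sigma_i=\sigma$ equals $Y_\tau-Y_\rho$.

For the other terms, consider the event that $\sigma_i=t<\rho$ and $i$ is not that least index. It is determined by the trajectories up to time $t$. Given those trajectories, $Y_t-Y_\rho$ has expectation at least $-c$, because the remainder of $\rho$ is not improving. The probabilities of these events, summed over $i$ and $t$, total at most $(n-1)\Pr(\sigma<\rho)$. Therefore

$$E[Y_\tau-Y_\rho]\le\sum_iE[\Delta_i^{\sigma_i}]+\big((n-1)c+\lambda\big)\Pr(\sigma\le\rho)-\lambda p_0 .$$

Finally, $W_\tau-W_\rho\le Y_\tau-Y_\rho$ because $N^\rho_\tau\le N^\rho_\rho$, and $\lambda\ge c$. $\square$

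### 4.3 Constructing a Probe

Fix $(x,t_0)$ and an agent $i$. We omit the subscript $i$ where it is clear.

*Definition 3.* A *schedule* is a deterministic local rule whose decision after a look depends only on the time and the quality seen. Such a pair $h$ is a *checkpoint*. The start also counts as a checkpoint, called the *root*. At a checkpoint $h$ with time $t_h$, the schedule either calls or selects the time $\nu(h)>t_h$ of its next look, where $\nu(h)=T$ means no further look. It does not call at the root.

For $t<T$ with $t\le\rho_i$, the *position* of a schedule $\rho_i$ is $y^t=(h,t,q_i^t)$, where $h$ is the latest checkpoint at or before $t$. If $t_h=t$, we identify the position with $h$. Positions form a Markov chain that ends at a call. Given $y^t$, the future is independent of the agent's earlier trajectory.

Let $\mu(y)$ be the probability of visiting $y$, and discard positions with $\mu(y)=0$. Write $t_y$ for the time of $y$, and $P(y\to y')$ for the probability of visiting $y'$ from $y$, with $P(y\to y)=1$.

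A *move* at time $t\in\{t_0,\dots,T-1\}$ is either "call", which is available if $t>t_0$, or a time $t'$ with $t<t'<T$, meaning "look next at $t'$". At the start and after each look, any deterministic local rule either makes one move or retires for good.

The input to the construction is a number $\beta>0$ and, for each time $t$ and move $a$, a real function $Z_i(t,a)$ of agent $i$'s trajectory up to $t$. These define signed weights

$$w(y,a)=\beta^{-1}E\big[Z_i(t_y,a)\,\mathbf 1\{y\text{ is visited}\}\big].$$

We turn the weights into a nonnegative *flow* $f(y,a)$, which can be thought of as a fractional monitoring rule. The flow that looks at $y$ is

$$o(y)=\sum_{y':\,t_{y'}<t_y}f(y',t_y)\,P(y'\to y).$$

For a non-calling checkpoint $h$ and a time $t<T$ with $t_h<t\le\nu(h)$, let $o_h(t)$ be the part of the flow looking at time $t$ that comes through $h$:

$$o_h(t)=\sum_{y':\,t_{y'}<t}f(y',t)\,\Pr\big(y^{t-1}\text{ exists and has checkpoint }h\ \big|\ y'\big).$$

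Then $\sum_ho_h(t)=\sum_{y:\,t_y=t}o(y)$.

We round the flow twice, into a schedule $\rho_i$ and a randomized *companion* $\rho_i'$. The companion looks whenever the schedule does, and it imitates the calls of the flow. The schedule calls when the companion has too little probability left to continue the imitation. All three objects are built together, for $t=t_0,\dots,T-1$, by the following steps.

1. Consider each non-calling checkpoint $h$ with $t_h<t$ for which $\nu(h)$ is not yet set. Set $\nu(h)=t$ if $\sum_{t'=t_h+1}^{t}o_h(t')\ge\theta\mu(h)$. This determines the positions at time $t$, and with them $\mu$, $o$ and $w$ at that time.

2. Say that a position $y$ at time $t$ is *saturated* if it is not the root and $\sum_aw^+(y,a)>o(y)$, where $w^+=\max(w,0)$. At unsaturated positions put $f=w^+$. At saturated positions, scale $w^+$ down so that $\sum_af(y,a)=o(y)$.

3. For each checkpoint $h$ at time $t>t_0$, let $\mu'(h)$ be the probability that the companion reaches $h$ without having called. If $\mu'(h)-f(h,\text{call})<\theta\mu(h)$, both rules call at $h$. Otherwise the schedule does not call, and the companion calls with probability $f(h,\text{call})/\mu'(h)$, where $0/0=0$.

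Any $\nu(h)$ that is never set equals $T$.

It remains to specify the companion between checkpoints. It leaves each non-calling checkpoint $h$, including the root, with total probability at least $\theta\mu(h)$. For $t_h<t<\nu(h)$, put

$$e_h(t)=\sum_{y':\,t_{y'}\le t_h}f(y',t)\,P(y'\to h)\ \le\ o_h(t).$$

By step 1 these numbers sum to at most $\theta\mu(h)$. So the companion can randomize at $h$ in such a way that, with unconditional probability $e_h(t)$, it leaves $h$ and makes its first *extra look* at time $t$. After an extra look at a position $y$, it selects move $a$ with probability $f(y,a)/o(y)$. If it selects no move, or a time at or after $\nu(h)$, it waits for $\nu(h)$.

Step 3 at time $t$ uses only intervals between checkpoints that have ended by time $t$, so the construction is not circular.

Carrying out the construction for every agent gives the *probe* $\rho=(\rho_1,\dots,\rho_n)$. Put

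$$S_i(t)=\Pr(\rho_j\ge t\text{ for all }j\ne i),\qquad O_i=\sum_yo_i(y)\,S_i(t_y).$$

LEMMA 3. *The construction has the following properties.*

*(a) $\rho_i'\le\rho_i$. The probability that the companion calls at $y$ is exactly $f(y,\mathrm{call})$ if the schedule does not call at $y$, and at most $f(y,\mathrm{call})+\theta\mu(y)$ if it does.*

*(b) Under the rule $(\rho_i',\rho_{-i})$, the expected number of extra looks up to the meeting is at most $O_i$.*

*(c) $\theta E[N^\rho_\rho]\le\sum_iO_i$.*

PROOF. Let $y$ be a position with checkpoint $h$ and time $t>t_h$. We claim that the companion makes an extra look at $y$ with probability $o(y)$. Every path to $y$ from a position at time at most $t_h$ passes through $h$. Those positions therefore contribute $e_h(t)P(h\to y)$ to $o(y)$, which is the probability of a first extra look at $y$. By induction on time, each later position $y'$ contributes the probability $f(y',t)P(y'\to y)$ of consecutive extra looks at $y'$ and $y$. This proves the claim.

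Part (a) follows from the claim and step 3. Part (b) follows from the claim and the independence of the agents.

For (c), the expected number of looks of $\rho_i$ up to the meeting is $\sum_h\mu(h)S_i(\nu(h))$, taken over the non-calling checkpoints with $\nu(h)<T$. Since $S_i$ is nonincreasing, step 1 gives

$$\theta\mu(h)S_i(\nu(h))\le\sum_{t=t_h+1}^{\nu(h)}o_h(t)S_i(t).$$

Sum over $h$ and $i$. $\square$

From now on $Y$, $\Delta$, $p_i$ and $b$ refer to the probe. Let $D_i(y)=E[\Delta_i^{t_y}\mid y\text{ is visited}]$. By independence and the Markov property, the expectation of $\Delta_i^t$ given agent $i$'s trajectory up to $t$ is $D_i(y^t)$ if $t\le\rho_i$, and 0 otherwise. Define the *gain* of agent $i$'s flow by

$$G_i=\sum_yf_i(y,\text{call})D_i(y)-\kappa O_i .$$

LEMMA 4. *If none of the $n$ rules $(\rho_i',\rho_{-i})$ is improving, then $\sum_iG_i\le-nb$.*

PROOF. Since $I=i$ implies $\rho_i'\le\rho_i=\rho$, we have

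$$Y_{\min(\rho_i',\rho)}=Y_\rho+\Delta_i^{\rho_i'}+\lambda\mathbf 1\{I=i\}.$$

Where the schedule calls, $\Delta_i^t=-\lambda\mathbf 1\{I=i\}$. So $D_i\le0$ at calling checkpoints, and the sum of $\mu(y)D_i(y)$ over them is $-\lambda p_i$. Lemma 3(a) now gives

$$E[\Delta_i^{\rho_i'}]\ge\sum_yf_i(y,\text{call})D_i(y)-\theta\lambda p_i .$$

Using Lemma 3(b) and $(1-\theta)\lambda=nc$, we obtain

$$W(x,t_0)+c\ \ge\ F(\rho_i',\rho_{-i})\ \ge\ E[W_\rho]-C_LE[N^\rho_\rho]+ncp_i+G_i+(\kappa-C_L)O_i .$$

Sum over $i$ and use $\sum_{i\ge1}p_i=1-p_0$. This yields

$$\sum_iG_i\le-nb+nC_LE[N^\rho_\rho]-(\kappa-C_L)\sum_iO_i .$$

If $C_L=0$, the last two terms vanish. Otherwise $\kappa-C_L=2nC_L$, and Lemma 3(c) shows that together they are nonpositive. $\square$

### 4.4 The Residual of a Probe

Next we record what a probe leaves unexploited. Let $\Psi(y)=H$ at saturated positions and $\Psi(y)=0$ elsewhere. For agent $i$, define

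$$A(y,\text{call})=D_i(y)-\Psi(y),$$

$$A(y,t')=\sum_{y':\,t_{y'}=t'}P(y\to y')\big(\Psi(y')-\kappa S_i(t')\big)-\Psi(y).$$

Let $\hat A(y,a)=A(y,a)$ if $w(y,a)\ge0$, and $\hat A(y,a)=\max(A(y,a),0)$ otherwise. The *residual* of the probe is the family of random variables

$$z_i(t,a)=\begin{cases}\hat A(y^t,a)&\text{if }t\le\rho_i,\\ 0&\text{otherwise.}\end{cases}$$

Like $Z_i(t,a)$, each is a function of agent $i$'s trajectory up to $t$. We give such families the inner product

$$\langle Z,z\rangle=\sum_{i,t,a}E[Z_i(t,a)\,z_i(t,a)].$$

Since $\kappa\le H$, we have $|\hat A|\le2H$, and so $\|z\|^2\le4nT^2H^2$.

For a deterministic rule $\sigma$, let $\chi^\sigma_i(t,a)$ be the indicator that $\sigma_i$ makes move $a$ at time $t$. Each agent makes at most $T$ moves, so $\|\chi^\sigma\|^2\le nT$.

LEMMA 5. *(a) $\langle Z,z\rangle\le\beta\sum_iG_i$.*

*(b) For every deterministic rule $\sigma$ from $(x,t_0)$,*

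$$\sum_iE[\Delta_i^{\sigma_i}]-\kappa E[N^\sigma_\rho]\le\langle\chi^\sigma,z\rangle .$$

PROOF. (a) Agent $i$ contributes $\beta\sum_{y,a}w\hat A$ to the inner product. By the definition of $\hat A$, we have $w\hat A\le w^+A$. At unsaturated positions $f=w^+$. At saturated positions $A\le0$ and $f\le w^+$. So $w\hat A\le fA$ everywhere. Moreover,

$$\sum_{y,a}fA=G_i+\sum_y\Psi(y)\Big(o(y)-\sum_af(y,a)\Big)=G_i ,$$

because inflow equals outflow wherever $\Psi\ne0$.

(b) Let $\Psi^t=\Psi(y^t)$ if $t\le\rho_i$, and $\Psi^t=0$ otherwise. Condition on agent $i$'s trajectory up to $t$, which determines the move of $\sigma_i$ at that time. Since $\hat A\ge A$:

- $z_i(t,\text{call})$ is at least the conditional expectation of $\Delta_i^t-\Psi^t$;
- $z_i(t,t')$ is at least the conditional expectation of $\Psi^{t'}-\Psi^t-\kappa\mathbf 1\{t'\le\rho\}$.

Sum over the moves of $\sigma_i$ and take expectations. The $\Psi$ terms telescope from $\Psi^{t_0}=0$. They cancel if $\sigma_i$ calls. If $\sigma_i$ retires, they leave a nonnegative term, and $\Delta_i^{\sigma_i}=\Delta_i^T=0$. Summing over $i$ proves (b). $\square$

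### 4.5 The Algorithm

Start with $W=U$, and store the decision "stop" at every entry. Let

$$R=\lceil28n^2T^3H^2/\delta^2\rceil .$$

A *sweep* does the following for every $(x,t_0)$ with $t_0<T$. It sets $Z=0$ and $B=0$, and then performs $R$ rounds of three steps.

1. Construct the probe $\rho$ and its companions from $Z$ and $\beta=(1+B^+)/n$.
2. Test the $n$ rules $(\rho_i',\rho_{-i})$ and every remainder of $\rho$ that occurs with positive probability. If one is improving, store it at the entry from which it starts, increase that entry of $W$ by $\delta$, and begin a new sweep.
3. Add the residual $z$ to $Z$, and add $b$ to $B$.

The algorithm ends when a sweep finishes without an improvement. The policy $\hat\pi$ follows the stored decision at time 0 and after every meeting.

PROOF OF THEOREM 2.

*The table is achievable.* When a rule is stored, the new entry of $W$ is at most its value $F$ minus $C_G$. This remains true, because $W$ only increases. By backward induction, the stored decisions achieve net value at least $W(x,t)$ from every $(x,t)$. Hence $\mathrm{val}(\hat\pi)\ge W(q^0,0)$. Also $U\le W\le1$ throughout, so there are at most $T|Q|/\delta$ improvements.

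*The residuals are small on average.* Consider the $R$ rounds for an entry $(x,t_0)$ in the final sweep. No tested rule is improving, so Lemmas 4 and 5(a) give

$$\langle Z,z\rangle\le-(1+B^+)\,b$$

in each round. Since $|b|\le H$, each round increases $\|Z\|^2+(B^+)^2$ by at most

$$2\big(\langle Z,z\rangle+B^+b\big)+\|z\|^2+b^2\ \le\ -2b+\|z\|^2+b^2\ \le\ 7nT^2H^2 .$$

The averages $\bar z$ and $\bar b$ over the rounds thus satisfy $\max(\|\bar z\|,\bar b)\le TH\sqrt{7n/R}$. By the Cauchy–Schwarz inequality and the choice of $R$, every deterministic rule $\sigma$ satisfies

$$\bar b+\langle\chi^\sigma,\bar z\rangle\le\delta. \tag{1}$$

*The table nearly dominates the benchmark.* We show by backward induction that

$$V(x,t_0)\le W(x,t_0)+(T-t_0)\delta .$$

This is immediate if $V(x,t_0)=U(x,t_0)$. Otherwise let $\sigma$ attain $V(x,t_0)$. Take the probe $\rho$ of any round for this entry in the final sweep, and put $\tau=\min(\sigma,\rho)$ and $\eta=(T-t_0-1)\delta$. Lemma 1(b), the induction hypothesis, Lemma 2 and the definition of $\Gamma$ give

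$$V(x,t_0)-\eta\le W(x,t_0)+b+\sum_iE[\Delta_i^{\sigma_i}]-\kappa E[N^\sigma_\tau]-(n-1)\kappa M\Pr(\sigma\le\rho).$$

After the first call of $\sigma$, at most $n-1$ of its local rules keep looking, each at most $M$ times. So the last two terms together are at most $-\kappa E[N^\sigma_\rho]$. By Lemma 5(b),

$$V(x,t_0)-\eta\le W(x,t_0)+b+\langle\chi^\sigma,z\rangle .$$

The rule $\sigma$ is the same in every round. Averaging over the rounds and applying (1) completes the induction.

*The constants.* We now have $\mathrm{val}(\hat\pi)\ge V(q^0,0)-T\delta$, and we apply Lemma 1(a).

If $C_L=0$, then $\kappa=0$, $M=\infty$ and $\Gamma=(2n-1)(C_G+\delta)$. This gives the factor $2n-1$.

If $C_L>0$, then $(n-1)\kappa M\le(2n-1)C_G$ and $n\kappa\le(2n+1)C_G$, so

$$\Gamma+n\kappa\le(7n-1)(C_G+\delta).$$

Since $C_G/M\le2nC_L$, the coefficient of $\ell(\pi)$ is at most

$$\kappa+(7n-1)\cdot2nC_L=(14n^2+1)C_L\le15n^2C_L .$$

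In both cases the terms involving $\delta$ total at most $7nT\delta\le\varepsilon$.

*Running time.* A schedule has polynomially many positions. A companion additionally remembers only the time of its next extra look. A remainder is determined by $t$, $q^t$ and the $n$ latest checkpoints, so for fixed $n$ there are polynomially many remainders. Each value of $F$, $D_i$ and $b$ is an expectation over a Markov chain of polynomial size, and can be computed exactly.

The family $Z$ depends on entire trajectories, but we never tabulate it. We store the earlier schedules and their tables $\hat A$. To compute $w(y,a)$, it suffices to know, for each earlier round, the joint distribution of its position and the current position. Two schedules running on one trajectory form a Markov chain on pairs of positions, with an extra state for a schedule that has called. A forward recursion therefore gives this distribution.

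The numbers also stay small. The quantities $\hat A$ and $b$ depend on earlier rounds only through discrete choices, namely schedules, saturated positions and signs. The entries of $W$ lie in $U+\delta\mathbb N$. So these quantities have a common denominator of polynomial length over all rounds. Constructing a flow introduces one further divisor per position, and the companion's probabilities are ratios of the resulting numbers. Thus all numbers have polynomial length.

*The remaining cases.* If $C_G\ge1$, the required bound is negative, and stopping at once satisfies it. If $C_L>C_G/n$, we never look, and we meet at the times given by the dynamic program

$$W(x,t)=\max\Big\{U(x,t),\ \max_{t'>t}E[W_{t'}\mid q^t=x]-C_G\Big\}.$$

Fix the coins of $\pi$. Mark time 0 and every time at which some agent looks, calls or stops. The history through one marked time determines the next marked time. As in Lemma 1(a),

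$$W(q^0,0)\ge u(\pi)-C_G\big(\ell(\pi)+g(\pi)+1\big)\ge u(\pi)-nC_L\ell(\pi)-C_G\big(g(\pi)+1\big).\qquad\square$$

## 5. BUDGETS AND DECENTRALIZED PLANNING

Theorem 2 is stated in terms of prices. Duality converts it into a statement about budgets.

COROLLARY 1. *Fix $n\ge2$. Given a DMP, budgets $l,m\ge0$ and $\varepsilon\in(0,1]$, each of the following can be computed in time polynomial in the input size and $1/\varepsilon$. In both cases the policy is a lottery over at most three policies, drawn jointly before execution.*

*(a) A policy with $g\le(2n-1)(m+1)$ whose expected utility is at least $u(\pi)-\varepsilon$ for every $\pi$ with $g(\pi)\le m$. Here looks are unrestricted.*

*(b) A policy with $g\le7n(m+1)$ and $\ell\le15n^2l+1$ whose expected utility is at least $u(\pi)-\varepsilon$ for every $\pi$ with $g(\pi)\le m$ and $\ell(\pi)\le l$.*

PROOF. For (b), put $l'=15n^2l+1$ and $m'=7n(m+1)$. Apply Theorem 2 with accuracy $\varepsilon/2$ at every price pair on a grid in $[0,1]^2$ of spacing $\varepsilon/(2(n+1)T)$. Let $\Pi$ consist of the resulting policies and the policy that stops at once. Their values of $u$, $\ell$ and $g$ can be computed by backward induction, and they satisfy $\ell\le nT$ and $g\le T$.

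Let $\pi$ respect the budgets. For all prices $C_L,C_G\ge0$, some $\pi'\in\Pi$ satisfies

$$u(\pi')-C_L\big(\ell(\pi')-l'\big)-C_G\big(g(\pi')-m'\big)\ge u(\pi)-\varepsilon .$$

Indeed, if either price is at least 1, stopping at once suffices. Otherwise round both prices down to the grid, which loses at most a further $\varepsilon/2$.

By linear programming duality, the best lottery over $\Pi$ subject to $\ell\le l'$ and $g\le m'$ has utility at least $u(\pi)-\varepsilon$. A basic solution uses at most three policies. Part (a) is the same argument with $C_L=0$ and $m'=(2n-1)(m+1)$. $\square$

Part (a) shows that the problem of Theorem 1 is solvable in polynomial time for $K=2n-1$. Unless P = NP, the least achievable factor for $n\ge4$ therefore lies between $n/2-1+1/(2n)$ and $2n-1$.

The method also applies when a meeting can change what the agents do.

*Definition 4.* A *DMP with plans* has, in addition, an explicit finite list of plans. Each plan specifies independent transition models for the agents and a table of nonnegative joint rewards, collected at each step on which the team continues. The team selects a plan at time 0 and may change it only at a meeting. The total reward, including $U$, lies in $[0,1]$ for every sequence of states and plans, and $u(\pi)$ denotes its expectation.

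This covers the choice of when to communicate in a transition independent Dec-MDP in which the agents follow one of a given list of joint Markov policies between communications.

COROLLARY 2. *Theorem 2 and Corollary 1 hold for DMPs with plans.*

PROOF. Let each rule include a plan, which its remainders inherit. Wherever $W_t$ or $V_t$ is evaluated under a rule, add the reward collected since that rule began. Let each sweep run its rounds for every entry and every plan.

In Lemma 1(a), the plan of $\pi$ is constant between marked times, because meetings are marked. The difference $Y_t-Y_\rho$ still depends only on events from time $t$ onward, and the bound $H$ is unchanged. So Lemmas 1–5 hold for rules that share a plan. In the backward induction, compare $\sigma$ with the probes generated for its own plan. For $C_L>C_G/n$, include the rewards and the choice of plan in the dynamic program. $\square$

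## 6. RELATED WORK

Decision-theoretic control of deliberation goes back to Dean and Boddy [5] and Russell and Wefald [13]. Hansen and Zilberstein solved the single-agent monitoring problem [7]. The closest work to ours is that of Carlin and Zilberstein [4], to whom the model is due. Their hardness proof builds on Tsitsiklis and Athans [16], and their exact method uses the bilinear programs of Petrik and Zilberstein [12].

Becker et al. analyzed when myopic estimates of the value of communication fail, and how lookahead improves them [1]. Goldman and Zilberstein decomposed a Dec-MDP into local behaviors that end in communication [6]. Our rules are behaviors of this kind, and Definition 4 is close to their setting of predefined local behaviors, for which they study a greedy communication policy. We know of no earlier polynomial-time method for these problems that approaches the optimal utility with communication within a horizon-independent factor of the optimum.

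In stream monitoring, Keren et al. optimize the local regions within which nodes may stay silent, given the distributions of their data [10]. There the event to be detected is prescribed, whereas here it must be chosen together with the monitoring. Bedaywi et al. study computationally efficient protocols for collaborative communication games [2]. Their question is what agents should say about their private observations, while ours is when to observe and share an evolving state.

Several of our tools come from elsewhere. Comparing an algorithm with an optimum that has fewer resources is the method of resource augmentation [15, 9]. The potential argument behind (1) is Blackwell's [3], and running it in a function space through inner products follows the idea of defensive forecasting [17]. The probe adapts threshold rounding for vertex cover [8] to a flow over time. The idea of playing a distribution of choices against an unknown optimal choice, according to which event comes first, appears in the paging algorithm of Lund, Phillips and Reingold [11]. Theorem 1 rests on the hardness result of Sachdeva and Saket [14].

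## 7. CONCLUSIONS AND FUTURE WORK

Optimal decentralized monitoring is NP-hard, but for a fixed number of independent agents a constant factor of extra monitoring overcomes the hardness. For any bounded utility table, a polynomial-time planner comes within $\varepsilon$ of the best utility available under a monitoring budget. The factor needed for communication is $\Theta(n)$ unless P = NP. The resulting policies need only table lookups and coin flips at run time.

Several questions remain. First, our bounds on the communication factor differ by a factor of about four for large $n$, and Theorem 1 says nothing about two or three agents. Second, we do not know whether the factor $O(n^2)$ for local monitoring is necessary. Third, the running time is a polynomial of high degree, and we have not evaluated the algorithm experimentally. Finally, our results do not cover correlated performance profiles, noisy observations of quality, or large teams with compactly represented utilities.
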